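# Beyond Decreasing Losses: Sharp Pessimistic Limits in Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we want to use unlabeled data to improve a linear classifier without any risk of increasing its surrogate loss. Krijthe and Loog showed that this cannot be done if the loss is decreasing and every labeling of the unlabeled data must be guarded against. We show that for sampled data with noisy labels, neither restriction is needed. The impossibility holds, with probability tending to one, for *every* convex classification-calibrated margin-based loss. It persists when we guard only against labelings that differ from the *true* one on a fraction $\alpha$ of the objects. Under light tails, of the order of $d/\alpha^2$ objects in dimension $d$ suffice for this, which is optimal up to logarithms. We also determine when safe improvements survive. For smooth label-sensitive losses in fixed dimension, their limiting probability is zero if the classes overlap and at least one half otherwise. In high-dimensional Gaussian models they appear at a sharp threshold, which we give in closed form for least squares.

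## 1 Introduction

Unlabeled data can make a classifier better, but they can also make it worse (Cozman and Cohen, 2006). This has motivated semi-supervised methods that come with a guarantee against deterioration, for support vector machines (Li and Zhou, 2015), generative models (Loog, 2016) and least squares classifiers (Krijthe and Loog, 2017). The basic limit on such guarantees is due to Krijthe and Loog (2018); see also the survey of Mey and Loog (2019). For a decreasing margin-based loss, any departure from a unique supervised solution is harmful under some labeling of the unlabeled data. For losses that also increase, they give sufficient conditions for a safe improvement and leave the general picture open.

### 1.1 How Much Pessimism Is Needed

The harmful labeling in their argument need not resemble the true one. One might therefore hope that prior knowledge, such as a cluster assumption that holds approximately, would rule it out. We show that harmful labelings occur very close to the truth. A learner that knows all but a small fraction of the missing labels, without knowing which ones are wrong, still cannot guarantee an improvement. This strengthens the earlier conclusion even for logistic regression and support vector machines.

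### 1.2 The Role of the Surrogate Loss

Like Krijthe and Loog, we compare classifiers by the surrogate loss they optimize, evaluated on all labeled and unlabeled objects. Their results suggest that one escapes the impossibility by choosing a loss that is not decreasing. We show that under label noise this escape is available only in small samples. With light tails, it closes once both samples exceed a constant multiple of the dimension.

### 1.3 Outline

Section 2 fixes the setting. Section 3 proves the main result, Theorem 1. Section 4 shows that its sample size is nearly optimal (Proposition 1) and that overlap of the classes is necessary (Theorem 2). It then locates the transition between impossibility and possibility in high dimensions (Theorem 3). Section 5 treats familiar losses and Section 6 relates the results to earlier work. The longer proofs are in the supplementary material.

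## 2 Preliminaries

Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex, with subdifferential $\partial\phi$ and one-sided derivatives $\phi'_\pm$, and
$$\beta:=-\phi'_+(0)>0 .$$
Every convex classification-calibrated loss satisfies this (Bartlett et al., 2006). We call $\phi$ *label-sensitive* if
$$\rho(a):=-\phi'_+(a)-\phi'_+(-a)>0\quad\text{for all }a .$$
Decreasing losses and the quadratic loss are label-sensitive. We write $b_+=\max(b,0)$ and $b_-=\max(-b,0)$.

### 2.1 Empirical Risk Minimization

We have $L$ labeled objects, indexed by $i$, and $U$ unlabeled objects, indexed by $j$. All pairs $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are drawn independently from a distribution $P$, and the true labels $y_j$ are hidden. Averages over the two samples are written $P_L$ and $P_U$.

The supervised classifier $w_{\rm sup}$ is any minimizer, chosen from the labeled data alone, of
$$R(w)=\sum_i\phi(y_ix_i^\top w)+\lambda\Omega(w).$$
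Here $\lambda\ge0$, and $\Omega$ is finite, convex and minimal at $0$. Under a labeling $y'\in\{-1,+1\}^U$, moving to $w$ changes the objective on all data by
$$D(w,y')=R(w)-R(w_{\rm sup})+\sum_j\big[\phi(y'_jx_j^\top w)-\phi(y'_jx_j^\top w_{\rm sup})\big].$$
A classifier is *safe* if $D(w,y')\le0$ for all $y'$. It is a *guaranteed improvement* if $D(w,y')<0$ for all $y'$. Allowing soft labelings does not change these notions, since it only takes averages of $D$ over hard labelings.

**Definition 1.** The data are *rigid* if $w_{\rm sup}$ is the only safe classifier. They are *$\alpha$-rigid* if there is a list of at most $2d$ labelings, each differing from the true labeling on at most $\alpha U$ objects, such that every $w\ne w_{\rm sup}$ has $D(w,y')>0$ for some $y'$ on the list.

Rigidity is the conclusion of Krijthe and Loog. It is implied by $\alpha$-rigidity for any $\alpha$.

## 3 Limits of Safe Semi-supervision

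### 3.1 Arbitrary Labelings

We begin with the gradient criterion of Krijthe and Loog (2018, Sections 3.2 and 4.1), in the form we need. Let
$$I(a)=\operatorname{conv}\big(\partial\phi(a)\cup-\partial\phi(-a)\big),\qquad \mathcal Z=\Big\{\sum_js_jx_j:\ s_j\in I(x_j^\top w_{\rm sup})\Big\}.$$

**Lemma 1.** *If $w_{\rm sup}$ is the unique minimizer of $R$ and $0\in\mathcal Z$, the data are rigid. If $\phi$ and $\Omega$ are differentiable and $0\notin\mathcal Z$, a guaranteed improvement exists.*

*Proof.* For $s_j\in I(x_j^\top w_{\rm sup})$, convexity gives
$$\max_{y=\pm1}\big[\phi(yx_j^\top w)-\phi(yx_j^\top w_{\rm sup})\big]\ge s_jx_j^\top(w-w_{\rm sup}).$$
If $\sum_js_jx_j=0$, summing yields $\max_{y'}D(w,y')\ge R(w)-R(w_{\rm sup})$, which proves the first claim. In the differentiable case, the gradients of the finitely many functions $D(\cdot,y')$ at $w_{\rm sup}$ lie in the compact convex set $\mathcal Z$. Strictly separating $\mathcal Z$ from $0$ gives a common descent direction. ∎

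For a decreasing loss, every $I(a)$ contains $0$, so the known result follows one object at a time. Other losses require cancellation between objects. We now obtain such cancellation from the true labels.

### 3.2 Beyond Decreasing Losses and Arbitrary Labelings

Let $\nu(x)=\min_yP(y\mid x)$. We need just one of the following two conditions.

**(O) Overlap.** The loss is label-sensitive, and there is a $\kappa>0$ such that $P(yx^\top v>\kappa)\ge\kappa$ for all unit vectors $v$.

**(N) Noise.** There is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $P(|x^\top v|\le t)+P(\nu(x)\le t)\le\omega(t)$ for all unit vectors $v$ and all $t>0$.

For a fixed $P$, compactness of the sphere makes these conditions qualitative. A suitable $\kappa$ exists exactly when no $v\ne0$ has $yx^\top v\ge0$ almost surely. A suitable $\omega$ exists exactly when $\nu(x)>0$ almost surely and hyperplanes through the origin have probability zero. Both conditions allow a constant feature. Condition (N) places no restriction on the loss.

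We treat two regimes together.

**(F) Fixed problem.** The dimension, $P$ and $\lambda\Omega$ are fixed, and $\mathbb E\phi(x^\top w)<\infty$ for every $w$. Constants may depend on the problem.

**(T) Light tails.** For some $K$, we have $\mathbb E\exp((x^\top v)^2/K^2)\le2$ for all unit $v$, and $|\phi'_\pm(a)|\le K(1+|a|)$ for all $a$. Subgradients of $\lambda\Omega$ at $w$ have norm at most $K\sqrt{dL}\,(1+\|w\|)$. Constants depend only on $\phi$, $K$, and $\kappa$ or $\omega$. In particular, they do not depend on $d$.

The letters $c,C$ denote positive constants that may change from line to line.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), combined with Sauer's lemma. The class of intersections of at most six open or closed halfspaces in $\mathbb R^d$ has VC dimension $O(d)$. Hence, for any distribution, any $\xi\in(0,1]$ and $n\ge Cd\xi^{-2}\log(2/\xi)$ independent observations, with probability at least $1-Ce^{-c\xi^2n}$ all such sets $A$ satisfy
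$$|P_n(A)-P(A)|\le\xi\sqrt{P(A)}+\xi^2. \tag{1}$$

A *slope function at $w$* is a measurable choice $s(x,y)\in y\,\partial\phi(yx^\top w)$. Thus $s(x,y)x$ is a subgradient of the loss of $(x,y)$. Flipping the label changes this subgradient by
$$\Delta(x,y)=\big(s(x,-y)-s(x,y)\big)x .$$
For $\|w\|\le r$, the subgradient inequality and $\phi\ge0$ give
$$\|s(x,y)x\|\le F_r(x):=\max_{\|w'\|\le r+1}\phi(x^\top w'). \tag{2}$$
In regime (F), $F_r$ is integrable, because it is at most the sum of $\phi(x^\top w')$ over the vertices $w'$ of a cube containing the ball.

The first step is to show that under the true labels the subgradients at $w_{\rm sup}$ nearly cancel.

**Lemma 2.** *Assume (O) or (N). There is a constant $r\ge1$ such that the following holds for each $\zeta\in(0,1]$. Let $E_\zeta$ be the event that $w_{\rm sup}$ exists, $\|w_{\rm sup}\|\le r$, and some slope function at $w_{\rm sup}$ has $\|\mathbb E[s(x,y)x]\|\le\zeta$, the expectation being over a new pair $(x,y)$. In regime (F), $\Pr(E_\zeta)\to1$ as $L\to\infty$. In regime (T), $\Pr(E_\zeta)\ge1-Ce^{-c\zeta^2L}$ whenever $L\ge Cd\zeta^{-2}\log(2/\zeta)$.*

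*Proof.* The inequality in (O) also holds under (N): choose $t$ with $\omega(t)\le1/2$ and take $\kappa=t/2$. By (1), with the required probability $P_L(yx^\top v<-\kappa)\ge\kappa/2$ for all unit $v$. Since $\phi(a)\ge\beta a_-$, we then have
$$R(w)-R(0)\ge L\big(\beta\kappa^2\|w\|/2-\phi(0)\big).$$
So minimizers exist and have norm at most $r=\max\{1,2\phi(0)/(\beta\kappa^2)\}$.

Let $\psi_{w,v}(x,y)$ be the one-sided derivative of $\phi(yx^\top w)$ in direction $v$, and put
$$\varepsilon_L=\sup_{\|w\|\le r,\ \|v\|=1}|(P_L-P)\psi_{w,v}| .$$
Let $\Lambda$ be the largest norm of a subgradient of $\lambda\Omega$ on the ball of radius $r$. Optimality of $w_{\rm sup}$ gives $P\psi_{w_{\rm sup},v}\ge-\varepsilon_L-\Lambda/L$ for all unit $v$.

As $s$ ranges over the slope functions at $w_{\rm sup}$, the vectors $\mathbb E[sx]$ form a convex set. Its support function is $v\mapsto P\psi_{w_{\rm sup},v}$, as is seen by choosing the appropriate endpoint of each subdifferential. By separation, its distance from $0$ is at most $\varepsilon_L+\Lambda/L$. Our assumptions on $L$ give $\Lambda/L<\zeta/2$. Lemma 4 in the supplementary material gives $\varepsilon_L<\zeta/2$ with the required probability. ∎

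The second step is to show that flipping labels can move the gradient in every direction. This is not automatic. For the absolute loss, for example, flipping an object outside the margin has no effect on its gradient. The point is that near-cancellation forces a fixed fraction of the objects into the region where labels matter.

**Lemma 3.** *Assume (O) or (N), in either regime, and let $r$ be as in Lemma 2. There are constants $\zeta_0,t_0,p_0\in(0,1]$ with the following property. If $\|w\|\le r$ and a slope function at $w$ satisfies $\|\mathbb E[sx]\|\le\zeta_0$, then*
$$P(\Delta^\top v>t_0)\ge p_0\quad\text{for all unit }v .$$

*Proof.* Write $a=x^\top w$.

Under (O), choose a constant $M$ with $P(|a|>M)\le\kappa/2$ for all $\|w\|\le r$. The function $\rho$ is positive and lower semicontinuous, so $\rho\ge\rho_0>0$ on $[-M,M]$. Moreover, $y(s(x,-y)-s(x,y))\ge\rho(a)$. Hence $\Delta^\top v>\rho_0\kappa$ with probability at least $\kappa/2$.

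Under (N), use the right-continuity of $\phi'_+$ to choose $a_0>0$ with $\phi'_+(a_0)<0$. Let
$$A=\{x:|s(x,1)-s(x,-1)|\ge\beta/2\}.$$
Suppose $x\notin A$ and $a\ge0$. Then $s(x,-1)\ge\beta$, so $s(x,1)>\beta/2$, which forces $a>a_0$. The case $a\le0$ is symmetric. Therefore
$$s(x,y)\,a\ge\beta a_0/2\quad\text{for } x\notin A\text{ and both labels }y .$$
The variables $sa$ are uniformly integrable over all $\|w\|\le r$ and all slope functions. This follows from (2) in regime (F), and from a constant bound on their second moments in regime (T). So there is a constant $p\in(0,1/2]$ such that $\mathbb E[|sa|1_B]\le\beta a_0/8$ whenever $P(B)\le p$. If $P(A)\le p$, we would have
$$r\zeta_0\ge w^\top\mathbb E[sx]=\mathbb E[sa]\ge\beta a_0/4-\beta a_0/8 .$$
Taking $\zeta_0<\beta a_0/(8r)$ thus ensures $P(A)>p$.

Choose $t$ with $\omega(t)\le p/2$. With probability at least $p/2$, we have $x\in A$, $|x^\top v|>t$ and $\nu(x)>t$. Since $\Delta(x,-y)=-\Delta(x,y)$, one of the two labels then gives $\Delta^\top v>\beta t/2$. Hence $P(\Delta^\top v>\beta t/2)\ge pt/2$. ∎

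Together, the two steps give the main result.

**Theorem 1.** *Assume (O) or (N). Let $\alpha\in(0,1]$ and $n=\min(L,U)$.*

*(a) In regime (F), the data are $\alpha$-rigid with probability tending to one as $n\to\infty$.*

*(b) In regime (T), the data are $\alpha$-rigid with probability at least $1-Ce^{-c\alpha^2n}$ whenever*
$$n\ge C\,\frac{d}{\alpha^2}\log\frac2\alpha .$$

*Proof.* Put $\alpha'=\alpha p_0/2$ and $\zeta=\min(\zeta_0,\alpha't_0/4)$, so that $\zeta\ge c\alpha$. We may assume $\alpha'U\ge1$. Condition on a labeled sample in $E_\zeta$ and fix the slope function it provides. Define
$$G(y')=\sum_js(x_j,y'_j)x_j,\qquad \Delta_j=\Delta(x_j,y_j),$$
and let $G_0$ be the value of $G$ at the true labeling. With the required probability over the unlabeled sample,
$$\|G_0\|\le2\zeta U\qquad\text{and}\qquad\#\{j:\Delta_j^\top v>t_0\}\ge p_0U/2\ \text{ for all unit }v. \tag{3}$$
The second statement follows from Lemma 3 and (1), applied to the independent vectors $\Delta_j$. In regime (F), the first is the weak law of large numbers, which is uniform over slope functions by the envelope (2). In regime (T), each $s\,x^\top v$ has bounded sub-exponential norm. Bernstein's inequality on a $1/2$-net of the sphere then bounds the failure probability by $2\cdot5^de^{-c\zeta^2U}$.

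Suppose (3) holds. Given a unit vector $v$, flip the true labels of $\lfloor\alpha'U\rfloor\ge\alpha'U/2$ objects with $\Delta_j^\top v>t_0$. The resulting labeling satisfies
$$G(y')^\top v>-2\zeta U+\alpha't_0U/2\ge0 .$$
As $v$ was arbitrary, $0$ is interior to the convex hull of the vectors $G(y')$ obtained with at most $\alpha U$ flips. Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ of its points. Take the corresponding labelings as the list. For every $w\ne w_{\rm sup}$, one of them has $G(y')^\top(w-w_{\rm sup})>0$. By convexity,
$$D(w,y')\ge R(w)-R(w_{\rm sup})+G(y')^\top(w-w_{\rm sup})>0 .\qquad∎$$

**Remark 1.** The theorem needs no monotonicity, differentiability or strict convexity of the loss, and no uniqueness of $w_{\rm sup}$. The last display shows that the loss already increases on the unlabeled objects alone.

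**Remark 2.** The result of Krijthe and Loog concerns every data set, whereas Theorem 1 holds with high probability. The next section shows that neither the extension to all losses nor the restriction to nearly true labelings can hold for every data set.

## 4 Possibilities for Safe Semi-supervision

Theorem 1 leaves room for improvement when the labels are known very accurately, when the classes do not overlap, or when the dimension is comparable to the sample size. We take these in turn. The proofs are in the supplementary material.

### 4.1 Very Accurate Knowledge of the Labels

**Proposition 1.** *Assume (N) and regime (T), and let $\phi$ and $\Omega$ be differentiable. Suppose $\min(L,U)\ge Cd$, and let $\alpha\in(0,1]$ satisfy $\alpha\log(e/\alpha)\le c\sqrt{d/U}$. Then, with probability at least $c$, some $w$ has $D(w,y')<0$ for every labeling $y'$ within $\alpha U$ flips of the truth.*

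When $L$ and $U$ are comparable, the critical fraction of uncertain labels is therefore $\sqrt{d/n}$ up to logarithmic factors. This holds for every loss and every distribution covered by the proposition.

### 4.2 Separable Classes

Let $\mathcal K=\{v:yx^\top v\ge0\text{ almost surely}\}$ be the cone of separators of $P$. The classes overlap when $\mathcal K=\{0\}$.

**Theorem 2.** *In regime (F), let $\phi$ be label-sensitive and twice continuously differentiable, and let $\Omega$ be differentiable. Suppose $\mathbb E\phi(yx^\top w)$ has a minimizer $w^*$ at which*
$$H=\mathbb E[\phi''(yx^\top w^*)xx^\top]\quad\text{and}\quad V=\mathbb E[\phi'(yx^\top w^*)^2xx^\top]$$
*are finite and positive definite. Suppose also that $\mathbb E\sup_{\|w-w^*\|\le1}\phi''(yx^\top w)\|x\|^2<\infty$. Put*
$$p_\infty=\Pr\big(\Xi^\top v>0\text{ for some }v\in\mathcal K\big),\qquad\Xi\sim N(0,V).$$
*As $L,U\to\infty$ at any relative rate, a guaranteed improvement exists with probability tending to $p_\infty$, and the data are rigid with probability tending to $1-p_\infty$. In particular, $p_\infty=0$ if the classes overlap, and $p_\infty\ge1/2$ otherwise.*

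For the quadratic loss, the assumptions hold if $\mathbb E\|x\|^4<\infty$ and $V$ is nonsingular. For a decreasing loss they force $\mathcal K=\{0\}$, since stationarity of $w^*$ then gives $Vv=0$ for every $v\in\mathcal K$.

### 4.3 A Sharp Threshold in High Dimensions

Let $x=(x_0,z)$, where $z$ is standard normal in $\mathbb R^{d-k}$ and independent of $x_0\in\mathbb R^k$, with $k\ge0$ fixed. The law of $x_0$ is fixed, has all moments, and gives no mass to hyperplanes through the origin. After a linear change of coordinates, this includes Gaussian features and mixtures of two Gaussians with a common covariance and fixed separation, with an intercept.

Split $w_{\rm sup}=(w_0,w_z)$ accordingly, and suppose that $w_0\to b$ and $\|w_z\|\to\sigma$ in probability, for constants $b$ and $\sigma$. Let $g,h$ be standard normal, independent of each other and of $x_0$. Put $u=(x_0,g)$ and $a=b^\top x_0+\sigma g$, and define
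$$f(t,\theta)=\mathbb E\max_{s\in I(a)}\big[2ths-t^2s^2+s\,\theta^\top u\big],\qquad\delta^*=\max\Big\{0,\ \sup_{t>0}\,\inf_{\theta\in\mathbb R^{k+1}}f(t,\theta)\Big\}.$$

**Theorem 3.** *In this model, let $\phi$ and $\Omega$ be differentiable, let $\phi'$ grow at most polynomially, and let $w_{\rm sup}$ be almost surely unique. Assume $\Pr(0\notin I(a))>0$. Let $d,U\to\infty$ with $d/U\to\delta$.*

*If $\delta<\delta^*$, the data are rigid with probability tending to one. If $\delta>\delta^*$, a guaranteed improvement exists with probability tending to one.*

For a given supervised solution, it is thus a *small* unlabeled sample that permits a guarantee. A large one offers more ways for the gradients to cancel.

## 5 Examples

The logistic, hinge, squared hinge and quadratic losses are label-sensitive and satisfy the growth bound in (T). Both parts of Theorem 1 therefore apply to them under overlap, even if the labels are deterministic. The absolute loss is not label-sensitive, and is covered under (N). Faster-growing losses, such as $e^{-a}$ and $(1-a)^4$, are covered by part (a).

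For least squares, everything in Theorem 3 can be computed. Let $\Phi$ be the standard normal distribution function. Set $T(0)=2/\pi$ and, for $0<\delta<1$,
$$T(\delta)=\delta\left(\frac{2\Phi'(\tau)}{\tau(1-\delta)}-1\right),\qquad\tau=\Phi^{-1}\Big(\frac{1+\delta}2\Big).$$

**Corollary 1.** *Let $\phi(a)=(1-a)^2$ and $\lambda=0$, and let $x$ be centered Gaussian with any nonsingular covariance. Suppose $y$ depends on $x$ through one standardized linear combination $g_0$, with the law of $(g_0,y)$ fixed, and put $\mu=\mathbb E[yg_0]$. Let $d\to\infty$ with $d/L\to\gamma\in(0,1)$ and $d/U\to\delta\in[0,1)$. With probability tending to one, the data are rigid if*
$$\mu^2+(1-\mu^2)\frac{\gamma}{1-\gamma}<T(\delta),$$
*and a guaranteed improvement exists if the reverse strict inequality holds.*

For labels $\operatorname{sign}(g_0)$ flipped independently with probability $\epsilon$, we have $\mu=(1-2\epsilon)\sqrt{2/\pi}$. Table 1 gives the resulting thresholds.

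**Table 1.** Value of $L/d$ above which least squares admits no safe improvement.

| Flip probability $\epsilon$ | $U/d=2$ | $U/d=10$ | $U/d\to\infty$ |
|---|---|---|---|
| 0.5 | 3.26 | 2.67 | 2.57 |
| 0.25 | 3.97 | 2.91 | 2.76 |
| 0.1 | 18.0 | 4.08 | 3.59 |
| 0 | $\infty$ | $\infty$ | $\infty$ |

The last column equals $2+(\pi-2)/(8\epsilon(1-\epsilon))$.

## 6 Discussion

The safety criterion and the idea behind Lemma 1 come from Krijthe and Loog (2018), who build on the contrastive pessimistic approach of Loog (2016). Their theorem for hard labelings also covers nonconvex decreasing losses, which we do not treat. For the quadratic loss with $U\ge d$, they show that improvement is possible if the mean of $(x_j^\top w_{\rm sup})^2$ exceeds $1$. In the Gaussian model, Corollary 1 replaces this sufficient level by the exact one, $T(\delta)\le2/\pi$.

Krijthe and Loog (2017) observed improvements for their projected least squares classifier in every resampling of their benchmark data, using $L=2d$. This agrees with the Gaussian calculation. At $\gamma=1/2$, the left-hand side in Corollary 1 equals $1$ whatever the signal strength. Table 1 shows that with noisy labels, a modest increase in $L$ can remove the effect entirely.

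Li and Zhou (2015) guarantee accuracy under the assumption that the true labeling is one of a set of low-density candidates. Theorem 1 shows how fragile such assumptions are when performance is measured by the surrogate loss. Once the candidate set includes all labelings within $\alpha U$ flips of the truth, only the supervised solution is safe. Asymptotic variance reductions, such as that of Sokolovska et al. (2008), concern average performance and are compatible with our results.

Several of our tools have precedents elsewhere. Making a target classifier stationary by canceling gradients is used in data poisoning (Lu et al., 2023). El-Kabid and El-Mhamdi (2025) steer gradients by flipping labels. Yang et al. (2026) bound the number of flips from below by a gradient norm, as we do in Proposition 1. Overlap is the classical condition for existence of the logistic maximum likelihood estimate (Albert and Anderson, 1984). The proof of Theorem 3 follows the strategy that Candès and Sur (2020) used for that existence problem, based on the kinematic formula of Amelunxen et al. (2014). The cone in our problem is different, and it depends on the loss and on the fitted classifier.

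## 7 Conclusion

For sampled data with noisy labels, the pessimistic limit on semi-supervised learning applies to every convex classification-calibrated margin-based loss. Under light tails, it is enforced by at most $2d$ labelings that disagree with the truth on roughly a fraction $\sqrt{d/n}$ of the objects. Losses that also increase do offer safe improvements on separable problems and at sample sizes comparable to the dimension, and Theorems 2 and 3 give the exact asymptotics in those two settings.

## Supplementary Material

### Proof: Uniform Convergence of Directional Derivatives

**Lemma 4.** *Let $\varepsilon_L$ be as in the proof of Lemma 2. In regime (F), $\varepsilon_L\to0$ in probability. In regime (T), if $\xi\in(0,1]$ and $L\ge Cd\xi^{-2}\log(2/\xi)$, then $\varepsilon_L\le C\xi$ with probability at least $1-Ce^{-c\xi^2L}$.*

*Proof.* Write $a=yx^\top w$ and $b=yx^\top v$, so that $\psi_{w,v}=\phi'_+(a)b_+-\phi'_-(a)b_-$. This is a signed sum of four terms $m(a)b_\pm$, where $m$ is the positive or negative part of a one-sided derivative. Each $m$ is nonnegative and monotone. By the symmetry $v\mapsto-v$, it suffices to treat $m(a)b_+$.

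For $M\ge1$, let $B=\{|a|\le M,\ |b|\le M\}$, and let $\bar m$ be the maximum of $m$ on $[-M,M]$. Then
$$m(a)b_+1_B=\int_0^{\bar m}\!\!\int_0^M1\{m(a)>t,\ b>t',\ B\}\,dt'\,dt. \tag{4}$$
The sets in the integrand are intersections of at most six halfspaces in the variable $yx$, so (1) applies.

In regime (F), (1) and (4) give uniform convergence of $(P_L-P)(\psi_{w,v}1_B)$ to zero for each $M$. The remainder is at most $(P_L+P)(F_r1\{r\|x\|>M\})$. Its limit tends to zero as $M\to\infty$.

In regime (T), take $M^2=C\log(2/\xi)$. The set in (4) has probability at most $Ce^{-c(t^2+t'^2)}$, and $\bar m\le CM$. Integrating (1) gives, uniformly in $w$ and $v$,
$$|(P_L-P)(\psi_{w,v}1_B)|\le C\xi+C\xi^2M^2\le C\xi .$$
Outside $B$,
$$|\psi_{w,v}|\le2K\max(a^2,b^2)\le4K\big[(a^2-M^2/2)_++(b^2-M^2/2)_+\big].$$
Both terms in brackets have expectation at most $\xi$ if the constant in $M$ is large enough. To control their empirical means, write
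$$(a^2-M^2/2)_+=a^2-\int_0^{M^2/2}1\{a^2>t\}\,dt .$$
Bernstein's inequality on a $1/4$-net of the sphere gives $\|(P_L-P)xx^\top\|\le C\xi$, except with probability $2\cdot9^de^{-c\xi^2L}$. This controls $a^2$. The set $\{a^2>t\}$ is a disjoint union of two halfspaces and has probability at most $2e^{-ct}$. So by (1), the empirical mean of the integral also deviates by at most $C\xi$. The same argument applies to $b$. Hence $(P_L+P)(|\psi_{w,v}|1_{B^c})\le C\xi$ uniformly. ∎

### Proof: Proposition 1

By Lemma 2, $\|w_{\rm sup}\|\le r$ with probability at least $1/2$. Condition on such a labeled sample. The slope function is now unique, and we use the notation $G(y')$, $G_0$ and $\Delta_j$ from the proof of Theorem 1.

For each $x$, some label has $yx^\top w_{\rm sup}\le0$, and for this label $|s(x,y)|\ge\beta$. By (N), for all unit $v$,
$$\mathbb E(s\,x^\top v)^2\ge\beta^2\,\mathbb E[\nu(x)(x^\top v)^2]\ge c .$$
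Therefore $\mathbb E\|G_0\|^2\ge U\,\mathbb E\|sx\|^2\ge cdU$. Each coordinate of $G_0-\mathbb EG_0$ has fourth moment at most $CU^2$, so
$$\mathbb E\|G_0\|^4\le8\|\mathbb EG_0\|^4+Cd^2U^2\le C(\mathbb E\|G_0\|^2)^2 .$$
The Paley–Zygmund inequality gives $\|G_0\|\ge c_1\sqrt{dU}$ with probability at least $c_1$, for a constant $c_1>0$.

By (T), $\mathbb E\exp(|\Delta^\top v|/C)\le2$ for all unit $v$. For a set $J$ of at most $\alpha U$ indices, this gives
$$\Pr\Big(\sum_{j\in J}\Delta_j^\top v>Ct\Big)\le2^{\alpha U}e^{-t}.$$
There are at most $(e/\alpha)^{\alpha U}$ such sets, and the sphere has a $1/2$-net of size at most $5^d$. Thus, with probability at least $1-c_1/2$,
$$\max_{|J|\le\alpha U}\Big\|\sum_{j\in J}\Delta_j\Big\|\le C\big(d+\alpha U\log(e/\alpha)\big)<c_1\sqrt{dU},$$
where the last step uses the hypotheses on $U$ and $\alpha$.

When both events occur, $G(y')^\top G_0>0$ for every labeling within $\alpha U$ flips of the truth. Since $G(y')$ is the gradient of $D(\cdot,y')$ at $w_{\rm sup}$, a small step along $-G_0$ makes all these differences negative. ∎

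### Proof: Theorem 2

Write $\ell(w)=\phi(yx^\top w)$, $\bar g=P_U\nabla\ell(w_{\rm sup})$ and $N=LU/(L+U)$. The population minimizer is unique because $H$ is positive definite, so convexity gives $w_{\rm sup}\to w^*$ in probability. The empirical Hessians of the loss converge uniformly near $w^*$ by the envelope assumption. Expanding $\nabla R(w_{\rm sup})/L=0$, in which the regularizer contributes $O_P(1/L)$, gives
$$w_{\rm sup}-w^*=-H^{-1}P_L\nabla\ell(w^*)+o_P(L^{-1/2}).$$
Hence $\bar g=P_U\nabla\ell(w^*)-P_L\nabla\ell(w^*)+o_P(L^{-1/2})$, and $\sqrt N\bar g$ converges in distribution to $\Xi$.

Flipping a label adds $\rho(x^\top w_{\rm sup})yx$ to the gradient. So the derivative of the convex function $\max_{y'}D(\cdot,y')$ at $w_{\rm sup}$, in direction $-v$, is $U$ times
$$J(v)=-\bar g^\top v+P_U\big[\rho(x^\top w_{\rm sup})(yx^\top v)_-\big].$$
If $J(v)<0$ for some $v$, a guaranteed improvement exists. If $J>0$ on the unit sphere, the data are rigid.

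Let $\mathcal K_1$ be the set of unit vectors in $\mathcal K$, and put $m(e)=\max_{v\in\mathcal K_1}e^\top v$, with $m=-\infty$ if $\mathcal K_1$ is empty. Almost surely, the second term of $J$ vanishes on a countable dense subset of $\mathcal K$, and hence on all of $\mathcal K$. The probability of a guaranteed improvement therefore has lower limit at least $\Pr(m(\Xi)>0)=p_\infty$.

For the other direction, fix $\epsilon>0$, and suppose that $m(\sqrt N\bar g)<-\epsilon$ and $\sqrt N\|\bar g\|<1/\epsilon$. Every unit $v$ at distance less than $\epsilon^2$ from $\mathcal K_1$ then has $\bar g^\top v<0$, and so $J(v)>0$. The remaining unit vectors form a compact set disjoint from $\mathcal K$. On this set, the uniform law of large numbers with envelope (2) shows that $J$ converges uniformly in probability to
$$\mathbb E\big[\rho(x^\top w^*)(yx^\top v)_-\big],$$
which is continuous and positive there. Letting $\epsilon\downarrow0$, the probability of rigidity has lower limit at least $\Pr(m(\Xi)<0)$.

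The set $\{m=0\}$ lies in the boundary of the polar cone of $\mathcal K$, so it has Gaussian measure zero. The two lower bounds thus sum to one. They concern disjoint events, so both are limits. Finally, any nonzero $v\in\mathcal K$ gives $p_\infty\ge\Pr(\Xi^\top v>0)=1/2$. ∎

### Proof: Theorem 3

The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^U$ is $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}\mathbf h\|^2$, where $\mathbf h$ is standard normal and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. We use Theorem I of Amelunxen et al. (2014) in the following form. Let $\epsilon\in(0,1)$. A uniformly random subspace of codimension $m$ meets $\mathcal C\setminus\{0\}$ with probability

- at least $1-\epsilon$, if $m\le\operatorname{sd}(\mathcal C)-\sqrt{8U\log(4/\epsilon)}$;
- at most $\epsilon$, if $m\ge\operatorname{sd}(\mathcal C)+\sqrt{8U\log(4/\epsilon)}$.

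*Reduction to a cone.* Condition on the labeled sample and rotate $z$ so that its first coordinate lies along $w_z$. Then $x_j=(u_j,\tilde z_j)$, where the $u_j=(x_{0j},g_j)$ are independent copies of $u$. The scores are $a_j=w_0^\top x_{0j}+\|w_z\|g_j$. The $\tilde z_j$ are standard normal in dimension $m=d-k-1$ and independent of the $u_j$. Let
$$\mathcal B=\Big\{\mathbf s\in\prod_jI(a_j):\ \sum_js_ju_j=0\Big\},$$
and let $\mathcal C$ be the cone generated by this polytope, with $\mathcal C=\{0\}$ if $\mathcal B$ is empty.

The endpoints of $I(a)$ are continuous in $a$ and grow polynomially. The laws of large numbers below therefore hold uniformly over compact parameter sets, which lets us replace $(w_0,\|w_z\|)$ by its limit. In particular,
$$U^{-1}\sum_j\operatorname{dist}(0,I(a_j))^2\to q:=\mathbb E\operatorname{dist}(0,I(a))^2>0 \tag{5}$$
in probability, so $0\notin\mathcal B$ with probability tending to one. In that case, $0\in\mathcal Z$ exactly when $\mathcal C\setminus\{0\}$ meets the subspace $\{\mathbf s:\sum_js_j\tilde z_j=0\}$. This subspace is independent of $\mathcal C$. It is uniformly distributed with codimension $m$ if $m<U$, and is trivial otherwise. By Lemma 1, it remains to show that $\operatorname{sd}(\mathcal C)/U\to\delta^*$ in probability.

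Let $f_U(t,\theta)$ be the empirical version of $f$, computed from $(u_j,a_j,h_j)$. We have $\|\Pi_{\mathcal C}\mathbf h\|^2=\max_{e\in\mathcal C}(2\mathbf h^\top e-\|e\|^2)$. Write $e=t\mathbf s$ and introduce a multiplier $\theta$ for the constraint defining $\mathcal B$. The minimax theorem on the compact box $\prod_jI(a_j)$ gives
$$Q_U:=\|\Pi_{\mathcal C}\mathbf h\|^2/U=\max\Big\{0,\ \sup_{t>0}\inf_\theta f_U(t,\theta)\Big\}.$$

*Upper bound.* A positive value of $2t\mathbf h^\top\mathbf s-t^2\|\mathbf s\|^2$ requires $t<2\|\mathbf h\|/\|\mathbf s\|$. By (5), with probability tending to one we may restrict $t$ to $[0,3/\sqrt q]$. Fix $\epsilon>0$. For each $t$ in this interval, some $\theta$ has $f(t,\theta)<\delta^*+\epsilon$; at $t=0$, take $\theta=0$. By continuity and compactness, finitely many values of $\theta$ suffice for the whole interval. Uniform convergence for these values gives $Q_U\le\delta^*+2\epsilon$ with probability tending to one.

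*Lower bound.* Put $S(\theta)=\mathbb E\max_{s\in I(a)}s\,\theta^\top u$. Suppose $S(\theta)\le0$ for some $\theta\ne0$. Since $\theta^\top u\ne0$ almost surely, the maximizer $s_\theta$ is unique. It is a function of $u$, and hence independent of $h$. By dominated convergence, as $M\to\infty$,
$$f(t,M\theta)-MS(\theta)\to\mathbb E[2ths_\theta-t^2s_\theta^2]\le0 .$$
Hence
$$S(\theta)\le0\text{ for some }\theta\ne0\quad\Longrightarrow\quad\delta^*=0. \tag{6}$$
If $\delta^*=0$, no lower bound is needed. Otherwise $S$ is positive on the unit sphere. For fixed $t$, the difference $f(t,\theta)-S(\theta)$ is bounded, so $f(t,\theta)\to\infty$ as $\|\theta\|\to\infty$. The functions $f_U(t,\cdot)$ are convex and converge to $f(t,\cdot)$ uniformly on compact sets in probability, so their infima converge too. Choosing $t$ nearly optimal gives $Q_U\ge\delta^*-\epsilon$ with probability tending to one.

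Thus $Q_U\to\delta^*$ in probability. Since $0\le Q_U\le\|\mathbf h\|^2/U$, the convergence also holds in mean. Averaging over $\mathbf h$ proves that $\operatorname{sd}(\mathcal C)/U\to\delta^*$ in probability. ∎

### Proof: Corollary 1

Unregularized least squares is invariant under invertible linear maps of the features. We may therefore take $x$ standard normal, with first coordinate $g_0$.

*The norm of the supervised solution.* Write the labeled design matrix as $[\mathbf g,Z]$ and the label vector as $\mathbf y$. The first coefficient is $\mathbf g^\top Q\mathbf y/\mathbf g^\top Q\mathbf g$, where $Q$ projects onto the orthogonal complement of the columns of $Z$. This is a uniformly random subspace independent of $(\mathbf g,\mathbf y)$. For any nonzero $e$ independent of it, $e^\top Qe/\|e\|^2$ has a beta distribution that concentrates at $1-\gamma$. By polarization, the first coefficient tends to $\mu$.

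The other coefficients are obtained by projecting out $\mathbf g$ and regressing the residual $\tilde{\mathbf y}$ on an independent $(L-1)\times(d-1)$ standard Gaussian matrix. Here $\|\tilde{\mathbf y}\|^2/L\to1-\mu^2$. By rotation invariance, the law of their squared norm divided by $\|\tilde{\mathbf y}\|^2$ does not depend on $\tilde{\mathbf y}$. For a standard normal response, the squared norm has Hotelling's law $\chi^2_{d-1}/\chi^2_{L-d+1}$, which concentrates at $\gamma/(1-\gamma)$. Hence, in probability,
$$\|w_{\rm sup}\|^2\to\sigma^2:=\mu^2+(1-\mu^2)\frac\gamma{1-\gamma}>0 .$$
Theorem 3 applies with $k=0$, $u=g$ and $a=\sigma g$. We have $I(a)=2[a-1,a+1]$. Dropping the factor $2$ only rescales $t$ and $\theta$, so we take $I(a)=[a-1,a+1]$.

*The threshold.* Fix $p\in(0,1)$ and put $\tau=\Phi^{-1}((1+p)/2)$. Mills' inequality gives $T(p)>0$. We show that $\sigma^2=T(p)$ implies $\delta^*=p$.

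Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and put
$$m=\mathbb E\operatorname{clip}(g/\tau)^2=\frac{p-2\tau\Phi'(\tau)}{\tau^2}+1-p .$$
The definition of $T$ gives
$$p^2/\tau^2=(1-p)\sigma^2+pm. \tag{7}$$
Since $\mathbb E[g\operatorname{clip}(g/\tau)]=p/\tau$, the strict Cauchy–Schwarz inequality gives $m>p^2/\tau^2$. By (7), $\sigma^2<p^2/\tau^2$. We can thus define $t>0$ by $p^2/t^2=p^2/\tau^2-\sigma^2$. Set
$$\eta=\sigma t/p,\qquad s^\circ=\sigma g+\operatorname{clip}\big((h-\eta g)/t\big)\in I(a).$$
The argument of the clip is centered normal with variance $1/\tau^2$. Gaussian integration by parts and (7) yield
$$\mathbb E[s^\circ g]=0,\qquad\mathbb E[s^\circ h]=p/t,\qquad\mathbb E[(s^\circ)^2]=m-\sigma^2=p/t^2 .$$
Substituting $s^\circ$ in the definition of $f$ gives $f(t,\theta)\ge p$ for all $\theta$. So $\delta^*\ge p$.

For the reverse inequality, let
$$e=h-(\eta-t\sigma)g-ts^\circ=(h-\eta g)-t\operatorname{clip}\big((h-\eta g)/t\big).$$
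The moment identities give $\mathbb E[es^\circ]=0$. The second expression for $e$ shows that $es\le es^\circ$ for all $s\in I(a)$. Given $t'>0$, choose $\theta=-2t'(\eta-t\sigma)$. Then, for all $s\in I(a)$,
$$2t'hs-t'^2s^2+\theta gs=2t's(e+ts^\circ)-t'^2s^2\le2t'es^\circ+t^2(s^\circ)^2 .$$
The right-hand side has mean $p$, so $\delta^*\le p$.

As $\sigma$ determines $\delta^*$, the continuous function $T$ is injective on $(0,1)$. Its limits at $0$ and $1$ are $2/\pi$ and $0$, so it decreases strictly from one to the other. For $\sigma^2<2/\pi$, we thus have $\delta^*=T^{-1}(\sigma^2)$, and Theorem 3 proves the claim.

For $\sigma^2\ge2/\pi$, we have $S(-1)=\mathbb E|g|-\sigma\le0$, so $\delta^*=0$ by (6). This settles every $\delta>0$. It remains to treat $\delta=0$ and $\sigma^2>2/\pi$. In that case,
$$\min_{s_j\in I(a_j)}U^{-1}\sum_js_jg_j\to\sigma-\sqrt{2/\pi}>0$$
in probability. So $0\notin\mathcal Z$ with probability tending to one, and Lemma 1 gives a guaranteed improvement. ∎
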